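# A Short Proof of the Clique Embedding Reduction for Sum-Product Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Koutris and Zhao showed that embedding the $k$-clique into a hypergraph $\mathcal H$ with weak edge depth $\lambda$ turns any $O(|I|^c)$-time algorithm for the sum-product problem on $\mathcal H$ into an $O(n^{c\lambda})$-time algorithm for $k$-Clique over the same semiring. Here $k$ and $\mathcal H$ are fixed, $\mathcal H$ has no isolated vertices, $c\ge 1$, and the semiring is commutative with unit-cost operations. We derive this theorem from one elementary fact: inserting a new variable into all hyperedges that meet a non-empty connected set does not make the problem harder. After $k$ insertions, the formula defining $k$-Clique is itself an instance of the enlarged problem.

## 1 Introduction

Marx [9] introduced embeddings of graphs into hypergraphs to transfer hardness between constraint satisfaction problems. Fan, Koutris and Zhao [5] made them a tool of fine-grained complexity. Their main theorem [5, Section 4] reduces $k$-Clique over any commutative semiring to the sum-product problem on a given hypergraph, at a cost governed by the weak edge depth of an embedding. All their conditional lower bounds rest on this reduction.

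The proofs that we know, including the later versions in [2, 3], construct the final instance in one step. They start from a $k$-partite graph, give each variable a domain of vectors of graph vertices, and fill the tables with projections of partial cliques. This encoding then has to be verified. Every clique must give a solution, the overlapping vectors of a solution must assemble into a clique, and the weights must agree.

We enlarge the hypergraph instead, until no encoding is needed. Each clique vertex gets a variable of its own, and the clique sum is written down in these variables. It remains to show that one such extra variable comes for free. That statement involves no input graph, cliques, touching condition or depth, and its proof performs no arithmetic on weights.

**Our Contributions.**

- We prove that a variable occurring in exactly the hyperedges that meet a non-empty connected set can be removed in linear time, without changing the size or value of the instance (Section 3).
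- We deduce the reduction theorem of [5] at full strength (Section 4). The argument is self-contained. It counts each clique once, which also repairs a factor of $k!$ that affects the original proof when addition is not idempotent.

Our contribution is the proof. The theorem belongs to [5], and the instance obtained after all our steps is essentially Marx's encoding.

## 2 Background

**The SumProduct Problem.** Fix a commutative semiring $\sigma=(\mathbf D,\oplus,\otimes,\mathbf 0,\mathbf 1)$ and a hypergraph $\mathcal H=(V,E)$ in which every vertex lies in a hyperedge. We also call the vertices *variables*. An instance $I$ has a finite domain $\mathsf{Dom}(x)$ for each $x\in V$ and a function $R_e:\prod_{x\in e}\mathsf{Dom}(x)\to\mathbf D$ for each $e\in E$. Each $R_e$ is given as a *table*, with one row for each tuple of nonzero weight. The size $|I|$ is the total number of rows. The problem $\mathsf{SumProd}\langle\sigma,\mathcal H\rangle$ asks for

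$$\mathsf{val}(I)=\bigoplus_{v}\ \bigotimes_{e\in E}R_e(v|_e),$$

where $v$ ranges over the *valuations*, that is, the elements of $\prod_{x\in V}\mathsf{Dom}(x)$.

**The Clique Problem.** The input of *$k$-Clique over $\sigma$* is a graph $G$ on $[n]=\{1,\dots,n\}$ with edge weights $w$ in $\mathbf D$. The output is

$$\mathsf{clq}_k(G)=\bigoplus_{K\text{ a }k\text{-clique of }G}\ \ \bigotimes_{\{a,b\}\in\binom K2}w(\{a,b\}).$$

**Embeddings.** A set $B\subseteq V$ is *connected* if any two of its vertices are joined by a sequence in $B$ whose consecutive members share a hyperedge. Two sets *touch* if they intersect or some hyperedge meets both. Since there are no isolated vertices, some hyperedge meets both in either case.

As in [5], $C_k$ denotes the $k$-clique. An *embedding* $\psi$ of $C_k$ into $\mathcal H$ consists of non-empty, connected, pairwise touching sets $\psi(1),\dots,\psi(k)\subseteq V$. Its *weak edge depth* is

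$$\max_{e\in E}\ \bigl|\{i:\psi(i)\cap e\neq\emptyset\}\bigr|.$$

The minimum over all embeddings is written $\mathsf{wed}(C_k\mapsto\mathcal H)$.

**The Computational Model.** We work in the RAM model of [5], with $\mathcal H$ and $k$ fixed. Handling a tuple of constant length takes constant time. So do the semiring operations, including the comparison with $\mathbf 0$ needed to omit zero rows.

## 3 Absorbing a Variable

This section introduces the operation on hypergraphs that we need and shows that it costs nothing.

**Definition 1.** Let $B\subseteq V$ be non-empty and connected. The hypergraph $\mathcal H+B$ is obtained from $\mathcal H$ by creating a new vertex $z$ and inserting it into every hyperedge that meets $B$.

**Lemma 2 (Absorption).** *Any instance $J$ on $\mathcal H+B$ can be converted in linear time into an instance $I$ on $\mathcal H$ with $|I|=|J|$ and $\mathsf{val}(I)=\mathsf{val}(J)$.*

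*Proof.* We let the variables of $B$ carry the value of $z$. Give each $x\in B$ the domain $\mathsf{Dom}(z)\times\mathsf{Dom}(x)$, and call the first component of a value its *tag*. Rewrite every tuple that has a $z$-entry by deleting that entry and attaching it as a tag to each of the tuple's $B$-entries. This rewriting is injective, because every hyperedge containing $z$ meets $B$. Let $I$ be the result of rewriting the rows of $J$, keeping their weights and leaving the tables without $z$ unchanged. This takes linear time, and $|I|=|J|$.

The same rewriting identifies the valuations of $J$ with the valuations of $I$ that use a single tag on $B$, and it preserves every factor of the product. Any other valuation of $I$ uses at least two tags on $B$. Since $B$ is connected, it uses two tags within one hyperedge. No row contains two different tags, so this valuation contributes $\mathbf 0$. Hence $\mathsf{val}(I)=\mathsf{val}(J)$. ∎

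## 4 Lower Bounds

We now prove the reduction theorem and then recall how it gives lower bounds.

**Theorem 3 (Fan, Koutris and Zhao [5]).** *Let $\mathcal H$ be a hypergraph without isolated vertices, let $\sigma$ be a commutative semiring with unit-cost operations, and let $k\ge3$ and $c\ge1$. If $\mathsf{SumProd}\langle\sigma,\mathcal H\rangle$ has an $O(|I|^c)$-time algorithm, then $k$-Clique over $\sigma$ has an $O(n^{c\cdot\mathsf{wed}(C_k\mapsto\mathcal H)})$-time algorithm on $n$-vertex graphs.*

*Proof.* Take an embedding $\psi$ of weak edge depth $\lambda=\mathsf{wed}(C_k\mapsto\mathcal H)$, and form

$$\mathcal H^+=\mathcal H+\psi(1)+\dots+\psi(k),$$

with new variables $z_1,\dots,z_k$. Each step is defined, since enlarging hyperedges keeps connected sets connected. A hyperedge receives $z_i$ exactly when it meets $\psi(i)$. Thus every hyperedge of $\mathcal H^+$ contains at most $\lambda$ new variables, and every two new variables share a hyperedge.

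Given $G$, put $W(a,b)=w(\{a,b\})$ if $a<b$ and $\{a,b\}$ is an edge, and $W(a,b)=\mathbf 0$ otherwise. Each clique has exactly one increasing listing, so

$$\mathsf{clq}_k(G)=\bigoplus_{z_1,\dots,z_k\in[n]}\ \bigotimes_{i<j}W(z_i,z_j).\tag{1}$$

The right side is an instance on $\mathcal H^+$. Indeed, give each $z_i$ the domain $[n]$ and each old variable a one-element domain. Start with tables that are identically $\mathbf 1$. For each $i<j$, multiply the factor $W(z_i,z_j)$ into one table containing $z_i$ and $z_j$, and finally omit the zero rows. Every table has at most $n^\lambda$ rows throughout, so this takes time $O(n^\lambda)$.

Applying Lemma 2 to $z_k,\dots,z_1$ in turn gives, in time $O(n^\lambda)$, an instance on $\mathcal H$ of size $O(n^\lambda)$ and value $\mathsf{clq}_k(G)$. We run the assumed algorithm on it. The total time is $O(n^\lambda+n^{c\lambda})=O(n^{c\lambda})$. ∎

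**Example 4.** Embed the triangle into the 4-cycle $x_1x_2x_3x_4$ by $\psi(1)=\{x_1\}$, $\psi(2)=\{x_2\}$ and $\psi(3)=\{x_3,x_4\}$. The instance on $\mathcal H^+$ is as follows.

| Hyperedge of $\mathcal H$ | New variables | Table |
|---|---|---|
| $\{x_1,x_2\}$ | $z_1,z_2$ | $W(z_1,z_2)$ |
| $\{x_2,x_3\}$ | $z_2,z_3$ | $W(z_2,z_3)$ |
| $\{x_3,x_4\}$ | $z_3$ | $\mathbf 1$ |
| $\{x_4,x_1\}$ | $z_1,z_3$ | $W(z_1,z_3)$ |

Absorbing $z_3$ turns the constant table into the equality relation on $x_3$ and $x_4$.

**Remark 5 (The hypotheses).** The proof in [5] also assumes $c\ge1$, and it uses the absence of isolated vertices when it selects a hyperedge for each pair. Neither convention can be dropped. An isolated vertex admits an embedding of depth $0$. The Boolean problem on a single hyperedge is an emptiness test, so it has exponent $c=0$. In either case the conclusion would be a constant-time algorithm for detecting $k$-cliques.

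**Remark 6 (Multiplicities).** The $k$-partite graph constructed in [5] contains $k!$ copies of each $k$-clique of $G$. This is harmless over the Boolean and tropical semirings, but over $\mathbb F_2$ it makes the sum vanish. The condition $a<b$ in the definition of $W$ avoids the problem. Ordering the vertices is a standard device, also used in [3, Appendix A].

**Corollary 7.** *Let $\mathcal H$, $\sigma$ and $k$ be as in Theorem 3. Suppose that, for some $\alpha$, $k$-Clique over $\sigma$ has no $O(n^{\alpha-\epsilon})$-time algorithm for any $\epsilon>0$. Then $\mathsf{SumProd}\langle\sigma,\mathcal H\rangle$ has no $O(|I|^c)$-time algorithm with $1\le c<\alpha/\mathsf{wed}(C_k\mapsto\mathcal H)$.*

*Proof.* By Theorem 3, such an algorithm would solve $k$-Clique with exponent $c\cdot\mathsf{wed}(C_k\mapsto\mathcal H)<\alpha$. ∎

For $\alpha=k$, the threshold is the quantity $\mathsf{emb}_k(\mathcal H)$ of [5], whose supremum over $k$ is the *clique embedding power*. The reduction only lists tuples, multiplies weights and moves entries. The corollary therefore also holds when both its hypothesis and its conclusion are restricted to combinatorial algorithms, or to algorithms that access the semiring through an oracle.

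We leave $\alpha$ as a parameter because Alman and Vassilevska Williams [1] have announced a refutation of the Min-Weight $k$-Clique hypothesis. Theorem 3 uses no hardness assumption and is unaffected.

## 5 Related Work

**Clique Embeddings.** The encoding by vectors of vertices comes from Marx [9] and was extended to semirings in [5]. Bringmann and Gorbachev [2, Section 5.1] treat graph patterns through a weight-preserving bijection between cliques and pattern copies. Mengel [10, Section 4.2] illustrates the encoding on a cycle, and Lanzinger [7] uses it to prove W[1]-hardness. Deeds et al. [3] extend it to hypercliques, output variables and functional dependencies, which we do not consider.

Two ideas from [5, 9] remain in our proof: connectivity forces copies of a value to agree, and each clique edge is charged to one table. We use them separately. The first is needed only for a single tag on a single set, in Lemma 2. The second is applied while the $z_i$ are still ordinary variables, where it merely groups the factors of (1). This separation removes the $k$-partite graph, the lists of partial cliques, the indexing of overlapping vectors, and the two-way correspondence between cliques and solutions.

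**Local Operations on Queries.** Reductions that change a query one operation at a time are familiar from graph minors, as in Dell, Roth and Wellnitz [4], and from Lanzinger's hypergraph dilutions [6]. We follow that strategy. Our operation leaves the original variables in place, so overlaps between the sets $\psi(i)$ need no special treatment.

**Disjoint Unions.** For $B=V$, Lemma 2 is the weighted form of the classical fact that homomorphism counts from a connected graph are additive over disjoint unions (see Lovász [8]). In general, the lemma takes one instance for each value of $z$ and makes these instances disjoint on $B$ only. We have not seen the clique embedding reduction derived in this way.

## 6 Conclusion

The clique embedding reduction follows from $k$ applications of one size-preserving rewriting step. Each property of an embedding is used once: connectivity lets us absorb a variable, touching gives each factor of the clique sum a table, and weak edge depth bounds the table sizes.

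Lemma 2 holds for all instances on the enlarged hypergraph, whereas we applied it only to instances coming from cliques. It would be interesting to know whether other hard problems become equally easy to express after such insertions.

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] K. Bringmann and E. Gorbachev. A fine-grained classification of subquadratic patterns for subgraph listing and friends. arXiv:2404.04369.

[3] K. Deeds, T. C. Merkl, D. Paul-Pena, C. Seshadhri and V. Surianarayanan. Lower bounds and linear-time dichotomies for conjunctive queries with functional dependencies and partition constraints. arXiv:2612.07381, 2026.

[4] H. Dell, M. Roth and P. Wellnitz. Counting answers to existential questions. In *ICALP*, 2019. arXiv:1902.04960.

[5] A. Z. Fan, P. Koutris and H. Zhao. The fine-grained complexity of Boolean conjunctive queries and sum-product problems. In *ICALP*, 2023. arXiv:2304.14557.

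[6] M. Lanzinger. The complexity of conjunctive queries with degree 2. In *PODS*, 2022. arXiv:2111.11532.

[7] M. Lanzinger. FPT iff PTIME for homomorphism problems on sparse-incidence and bounded-independence patterns. arXiv:2609.21840, 2026.

[8] L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[9] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM*, 60(6):42:1–42:51, 2013.

[10] S. Mengel. Lower bounds for conjunctive query evaluation. arXiv:2506.17702, 2025.
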